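\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\lose}{\mathrm{lose}}
\newcommand{\gain}{\mathrm{gain}}

\begin{document}

\title{\bf T-OPH: The Optimal Trade-off Between Accuracy, Memory and Time in Densified One Permutation Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent One Permutation Hashing (OPH) stores a set in bins, and a densification scheme draws hash values from these bins to estimate the Jaccard similarity. A sequence of schemes, including Circulant OPH (C-OPH), has lowered the variance of this estimate. Since the bins are reused, however, the accuracy saturates as more hashes are drawn. This raises the question of how accurate any such method can be for a given cost.\\

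\noindent We answer this question up to constant factors. Suppose a set of $f$ elements from a large universe is kept in bins, or in any other mergeable registers, of total size $s\ge f$, and each hash is computed on demand in time $t\le cf^2/s$. We prove that the hashes together are worth at most $O(st^2)$ independent MinHashes, however many are drawn. This holds for adaptive procedures and for biased estimators. We also propose Thinned OPH (T-OPH), which is unbiased and attains the bound. Spending the same time on larger bins yields a gain that is only linear in $t$.\\

\noindent The results also give the optimal load imbalance, $\Theta(1/(t\sqrt v))$, of stateless consistent hashing with $v$ entries per server in this model. Finally, we prove a cell-probe lower bound showing that some saturation is unavoidable for every data structure, again with bias allowed.
\end{abstract}

\section{Introduction}

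Minwise hashing (MinHash)~\citep{Broder97,BCFM98} is a standard tool for comparing sparse binary vectors. We identify a vector in $\{0,1\}^D$ with its set of non-zero locations in $[D]=\{1,\dots,D\}$. For non-empty sets $A,B$, the Jaccard similarity and its estimator from $M$ hash values are
\begin{equation}\label{eq:J}
J=\frac{|A\cap B|}{|A\cup B|},\qquad
\hat J=\frac1M\sum_{k=1}^M\ind\{h_k(A)=h_k(B)\}.
\end{equation}
The form of $\hat J$ matters, because values that are compared only for equality can serve as hash table addresses or as features of a linear model. With $M$ independent permutations, $\hat J$ is unbiased with variance $J(1-J)/M$. The price is a pass over the whole set for every hash value.

\subsection{One Permutation Hashing (OPH) and Densification}\label{sec:oph}

OPH~\citep{LOZ12} avoids this price by splitting $[D]$ into $K$ bins and taking each hash from a single bin. An empty bin borrows from a non-empty one, a step called densification. \citet{SL14} borrowed from a neighboring bin, \citet{Shr17} from a random bin, and \citet{LLZ19} added a fresh permutation inside the borrowed bin (ReDen). C-OPH~\citep{COPH} replaces these fresh permutations with circulant shifts of one short permutation, following C-MinHash~\citep{CMH}; see also \citet{KHW26}. Each step was shown to improve on the previous one.

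\citet{COPH} let the number of hashes $M$ exceed the number of bins $K$. The bins then form a small data structure from which more hashes can be requested at any time. This view exposes a limit. Consider ReDen on a set of size $f$ with $2\le K\le f$, so that a hash costs about $t=f/K$. An element is selected with frequency inversely proportional to the size of its bin, and bin sizes fluctuate by a relative amount of about $t^{-1/2}$. To first order, the variance therefore levels off at about $J(1-J)/(ft)$ as $M$ grows.

Other methods compute all $M$ hashes together~\citep{DKT17,Ertl17,Mai19}. They hold a table of $M$ values, so their accuracy is paid for in memory. We are interested in the whole range between these two approaches.

\subsection{Consistent Hashing}

The same problem arises in load balancing. If $S$ is a set of servers and $k$ is a key, then $h_k(S)$ is the server of that key, and the saturation of the variance appears as load imbalance. Ring hashing~\citep{Karger97} with $v$ entries per server has root-mean-square (RMS) relative imbalance of order $v^{-1/2}$. Rendezvous hashing~\citep{TR98} is MinHash itself: it is balanced, but it scans all servers. Multi-probe hashing~\citep{AO15} uses $t$ probes to bring the \emph{peak} load within a factor $1+O(1/t)$ of the average, but it leaves servers with short arcs underloaded. \citet{Guan25} reports RMS imbalance about $(vt)^{-1/2}$ by comparing $t$ neighboring servers, at the cost of extra key movement when the membership changes. AnchorHash~\citep{Anchor} is balanced and fast, but its assignment depends on the history of updates, so it cannot be used in~\eqref{eq:J}.

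\citet{AO15} describe an ideal scheme as one with linear space, constant time and near-perfect balance, and note that existing methods fall short of it. We know of no published lower bound relating these three quantities.

\subsection{Summary of Contributions}

We measure a scheme by the number $N$ of independent MinHashes whose mean squared error (MSE) it can match. For sets of size $f$, memory $s\ge f$ and time $t$ per hash, with $st\le cf^2$ and $D\ge f^6$, we show that the best possible value is
\[
N=\Theta(st^2).
\]

The algorithm is T-OPH (Theorem~\ref{thm:upper}). It inspects about $t$ small bins and accepts each element it sees with probability only $1/t$. Its RMS imbalance is $O(1/(t\sqrt v))$. With linear memory it matches $M$ MinHashes, up to a constant factor, in time $O(1+\sqrt{M/f})$ per hash.

The main result is the converse (Theorem~\ref{thm:lower}). It covers every scheme whose memory consists of mergeable registers. The bins may overlap, they may be read adaptively, the estimator may be biased, and the hashes need not come from permutations.

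For arbitrary data structures with $s$ cells of $w$ bits, Theorem~\ref{thm:cell} gives the weaker bound $\min\{N,f^3\}\le f(sw/f)^{O(t)}$. In particular, with linear memory and $w=O(\log f)$, matching $f^{1.01}$ MinHashes requires $\Omega(\log f/\log\log f)$ probes per hash.

\section{Background: Hashing on Demand}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $S+x$ for $S\cup\{x\}$, and $\mu(R)=|R|/D$ for $R\subseteq[D]$.

\subsection{Accuracy}

A \emph{scheme} draws a random seed, which determines functions $h_1,\dots,h_M$ on the non-empty subsets of $[D]$. The number $M$ and the dependence among the functions are arbitrary. The seed is available free of charge, as in the usual analysis with perfectly random permutations.

We require that disjoint sets never collide, as is the case for MinHash and OPH. After renaming the hash values, we may then assume that $h_k(\{x\})=x$, and that $h_k(S)$ is either an element of $S$ or a symbol outside $[D]$.

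A scheme is \emph{$N$-accurate at scale $f$} if
\begin{equation}\label{eq:acc}
\E(\hat J-J)^2\le \frac{J(1-J)}{N}\qquad\text{for all non-empty $A,B$ with }|A\cup B|\ge f.
\end{equation}

\subsection{Memory and Time}\label{sec:model}

A \emph{mergeable register} is a function $r$ on the subsets of $[D]$ such that $r(A\cup B)$ is determined by $r(A)$ and $r(B)$. Its \emph{size} on $S$ is the number of elements needed to reproduce its content:
\[
\ell(S)=\min\{|S'|:S'\subseteq S,\ r(S')=r(S)\}.
\]
A bin $r(S)=S\cap\mathcal B$ has size $|S\cap\mathcal B|$. A register holding the first element of $S$ in some order has size at most one. A word of $w$ Bloom filter bits has size at most $w$.

A \emph{register implementation} specifies, for each seed, finitely many mergeable registers $r_i$ with sizes $\ell_i$. For each $k$ it also specifies a procedure that reads registers adaptively and outputs $h_k(S)$. Reading $r_i$ costs $1+\ell_i(S)$, and all other computation is free. The implementation has \emph{memory $s$ and time $t$ at scale $f$} if the following hold for every $S$ with $|S|=f$:
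\begin{enumerate}
\item[(i)] $\E\sum_i\ell_i(S)\le s$;
\item[(ii)] the expected cost of computing $h_k(S)$, for uniform $k\in[M]$, is at most $t$.
\end{enumerate}
Empty registers thus occupy no memory. The model includes the densification schemes of Section~\ref{sec:oph}, stored tables of minwise hashes, and ring, multi-probe and rendezvous hashing.

\section{T-OPH: Thinned One Permutation Hashing}

\subsection{Approach: Inspect Many Bins and Accept Rarely}

Two elements of one bin compete whenever that bin is chosen, and drawing more hashes never averages this effect out. T-OPH weakens the competition. If each inspected element is accepted with probability $1/t$, then a neighbor takes only an $O(1/t)$ share of an element's wins. Algorithm~\ref{alg} combines this thinning with the circular scan of \citet{SL14}, the replicated entries of \citet{Karger97}, and the multiple probes of \citet{AO15}.

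\begin{algorithm}[h]
\DontPrintSemicolon
\textbf{Input:} Non-empty $S\subseteq[D]$; index $k\in[M]$; integers $v\ge1$ and $t\ge2$\;
\textbf{Output:} Hash value $h_k(S)$\;
Shared by all $k$: each $x\in[D]$ has an independent uniform position $\sigma_i(x)$ on each of $v$ circles of length one\;
For this $k$: place $t$ independent cursors, each at a uniform point of a uniformly chosen circle\;
Move all cursors forward at unit speed\;
When a cursor passes $x$, the element $x$ \emph{fires} with probability $q=1/t$, using an independent coin indexed by ($k$, cursor, $x$, lap)\;
Return the first element of $S$ to fire\;
\caption{Thinned One Permutation Hashing (T-OPH)}
\label{alg}
\end{algorithm}

To store a set of size $f$, we cut every circle into $f$ equal arcs, which are the bins. The cursors advance in stages of duration $1/f$, and we stop after the first stage in which an element of $S$ fires. The hash values do not depend on the number of arcs, so sets of different sizes may use different numbers of bins.

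\subsection{Theoretical Analysis}

We first show that all elements are selected with nearly the same frequency. Here $\|\cdot\|_p$ is the $L^p$ norm over the random positions.

\begin{lemma}\label{lem:balance}
Let $|S|=f$, and let $p_x$ be the probability that $h_k(S)=x$ given the positions. Then $\E(fp_x-1)^2\le 7200/(vt^2)$ for every $x\in S$.
\end{lemma}

\begin{proof}
Let $Z_i(z,u)$ count the passages of elements of $S$ up to time $u$ by a cursor that starts at $z$ on circle $i$. Let $Z_{i,x}(u)$ count the passages strictly before time $u$ when the start is $\sigma_i(x)-u$. Given the positions, the probability that one cursor has fired no element of $S$ by time $u$, and the density of its first firing being $x$ at time $u$, are respectively
\[
F(u)=\frac1v\sum_{i=1}^v\int_0^1(1-q)^{Z_i(z,u)}dz,\qquad
g_x(u)=\frac qv\sum_{i=1}^v(1-q)^{Z_{i,x}(u)}.
\]
Hence $p_x=\int_0^\infty tF^{t-1}g_x\,du$. Put $\bar g=f^{-1}\sum_{x\in S}g_x$. Since $\sum_xp_x=1$,
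\begin{equation}\label{eq:px}
p_x-\frac1f=\int_0^\infty tF(u)^{t-1}\big(g_x(u)-\bar g(u)\big)\,du .
\end{equation}

The count $Z_i(z,u)$ is distributed as $f\lfloor u\rfloor+\mathrm{Bin}(f,u-\lfloor u\rfloor)$. By Jensen's inequality, for $a\ge1$,
\begin{equation}\label{eq:F}
\E F(u)^a\le \E e^{-aqZ_1(0,u)}\le \exp\big(-(1-e^{-aq})fu\big).
\end{equation}
For $a=4(t-1)$ we have $aq\ge2$, so $\|F(u)^{t-1}\|_4\le e^{-fu/5}$.

For non-integer $u$, the counts $Z_{i,x}(u)$ are independent over $i$ and distributed as $f\lfloor u\rfloor+\mathrm{Bin}(f-1,u-\lfloor u\rfloor)$. Their fourth central moment is at most $3(1+fu)^2$. The map $j\mapsto(1-q)^j$ is $q$-Lipschitz on the non-negative integers. Comparing with an independent copy, we see that the centered version of $(1-q)^{Z_{i,x}(u)}$ has $L^4$ norm at most $2\cdot3^{1/4}q\sqrt{1+fu}$. Averaging $v$ independent centered copies multiplies this bound by at most $3^{1/4}/\sqrt v$. All the $g_x$ have the same mean, so
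\[
\|g_x(u)-\bar g(u)\|_4\le 2\|g_x(u)-\E g_x(u)\|_4\le 4\sqrt3\,q^2\sqrt{(1+fu)/v}.
\]
Applying the inequalities of Minkowski and H\"older to~\eqref{eq:px} gives
\[
\|fp_x-1\|_2\le\frac{4\sqrt3}{t\sqrt v}\int_0^\infty e^{-z/5}\sqrt{1+z}\,dz
\le\frac{4\sqrt3\cdot5\sqrt6}{t\sqrt v}=\frac{\sqrt{7200}}{t\sqrt v}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
T-OPH is unbiased. For all non-empty $A,B$ with $|A\cup B|\ge f\ge2$,
\[
Var[\hat J]\le J(1-J)\left(\frac1M+\frac{7200}{(f-1)vt^2}\right).
\]
It has a register implementation with memory $vf$ and time $23t$ at scale $f$.
\end{theorem}

\begin{remark}
With $s=vf$ and $M\ge st^2$, T-OPH is therefore $cst^2$-accurate at scale $f$. The constants have not been optimized.
\end{remark}

\begin{proof}
Let $S=A\cup B$ and $a=|A\cap B|$. For the variance bound it suffices to treat $|S|=f$. The firing times do not depend on the input set, and they are almost surely finite and distinct. Thus $h_k(A)=h_k(B)$ exactly when $h_k(S)\in A\cap B$. Given the positions, the $M$ collision indicators are independent with mean $p=\sum_{x\in A\cap B}p_x$. The $p_x$ are exchangeable and sum to one, so $\E p=J$ and
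\[
Var[p]=\frac{a(f-a)}{f-1}Var[p_x]=\frac{J(1-J)}{f-1}\E(fp_x-1)^2.
\]
Now use $Var[\hat J]=Var[p]+\E[p(1-p)]/M$, the bound $\E[p(1-p)]\le J(1-J)$, and Lemma~\ref{lem:balance}.

Each element lies in $v$ bins, so the memory is $vf$. In one stage each cursor reads at most two bins, which are chosen independently of the positions. A bin holds $\mathrm{Bin}(f,1/f)$ elements, so the cost of a stage has $L^2$ norm at most $2t(1+\sqrt2)\le5t$. By~\eqref{eq:F}, stage $j\ge0$ is reached with probability $\E F(j/f)^t\le e^{-j/2}$. By Cauchy--Schwarz, the expected cost is at most $5t\sum_{j\ge0}e^{-j/4}\le23t$.
\end{proof}

\section{Optimality of T-OPH}\label{sec:lower}

\subsection{Approach: Elements That Share a Register Must Compete}

An inserted element can become the $k$-th hash only if it changes one of the few registers read for $k$. We will deduce that elements affecting the same register compete for the same hashes much more often than a typical pair does. A scheme can absorb this competition in two ways. It can let the selection frequencies fluctuate, which creates variance. Or it can compensate the loser with other hashes, which creates bias. Condition~\eqref{eq:acc} limits both.

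Consider a scheme that is $N$-accurate at scale $f$, and put
\[
\delta=\sqrt{f/\min\{N,f^3\}}\ \ge\ 1/f,\qquad n=10^6f.
\]
In Lemmas~\ref{lem:seed} and~\ref{lem:rect} we assume that $D\ge f^6$, that $f$ is larger than a suitable absolute constant, and that $\delta\le c_0$ for a suitable absolute constant $c_0>0$.

A \emph{trial} is a pair $\kappa=(k,U)$, where $k$ is uniform in $[M]$ and $U$ consists of $n$ independent uniform draws from $[D]$. Let $\nu$ be its law. For a fixed seed, define
\[
P_\kappa=\{y\in[D]:h_k(U+y)=y\},
\]
and call $(\kappa,y)$ a \emph{hit} if $y\in P_\kappa$. For $x,y\in[D]$, define
\begin{align*}
\lambda(x)&=\nu\{x\in P_\kappa\}, &
\lose(x,y)&=\nu\{x\in P_\kappa,\ h_k(U+x+y)\ne x\},\\
G(x,y)&=\nu\{h_k(U+x+y)=x\}, &
\gain(x,y)&=\nu\{x\notin P_\kappa,\ h_k(U+x+y)=x\}.
\end{align*}
In expectations, $x$ and $y$ are independent and uniform. Let $\bar G(x)=\E_yG(x,y)$ and $\beta(x)=\E_y\lose(x,y)$. We call $x$ \emph{regular} if
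\[
\lambda(x)\ge 1/(2n)\quad\text{and}\quad\beta(x)\le4000/n^2.
\]

Two elementary inequalities will be used. The value $h_k(U+x+y)$ cannot equal two different elements, so
\begin{equation}\label{eq:compete}
\nu\{x,y\in P_\kappa\}\le\lose(x,y)+\lose(y,x)+\ind\{x=y\}.
\end{equation}
Also $\lose(x,y)-\gain(x,y)=\lambda(x)-G(x,y)$. Averaging over $y$ gives $\lambda(x)-\bar G(x)\le\beta(x)$, and hence
\begin{equation}\label{eq:split}
\lose(x,y)\le\beta(x)+|G(x,y)-\bar G(x)|+\gain(x,y).
\end{equation}

\subsection{Theoretical Analysis}

The first lemma collects everything we need from the accuracy condition.

\begin{lemma}\label{lem:seed}
Suppose the expected memory and time on each $f$-element set are at most $s$ and $t$. There is a seed for which these costs, averaged over all $f$-element sets, are at most $20s$ and $20t$, and for which:
\begin{enumerate}
\item[(a)] the regular elements have $\mu$-measure at least $0.98$;
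\item[(b)] $\E\,\mu(P_\kappa)^2\le81/n^2$;
\item[(c)] $\E(G(x,y)-\bar G(x))^2\le C\delta^2/f^3$ and $\E\,\gain(x,y)\le C\delta/f^2$;
\item[(d)] if $T$ consists of $j\in\{f-1,f\}$ further independent uniform draws, then
\[
P[\,y\in P_\kappa,\ h_k(T+y)\ne y\,]\le 2\cdot10^{-6}/n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L_x(S)$ be the fraction of $k$ with $h_k(S)=x$. For now the seed is random. Let $|S|=m\ge f$ and $x\in S$. Applying~\eqref{eq:acc} to the pairs $(\{x\},S)$ and $(S\setminus\{x\},S)$ gives
\begin{equation}\label{eq:basic}
\E\Big(L_x(S)-\frac1m\Big)^2\le\frac{\delta^2}{f^2},\qquad
P[h_k(S)\ne h_k(S\setminus\{x\})]\le\frac1m+\frac\delta f .
\end{equation}
Let $X_1,X_2,\dots$ be independent uniform draws and $S_m=\{X_1,\dots,X_m\}$. We claim that for $f\le m<m'\le2n$,
\begin{align}
\E(L_{X_1}(S_m)-1/m)^2&\le C\delta^2/f^2,\label{eq:A}\\
P[h_k(S_{m'})=X_1,\ h_k(S_m)\ne X_1]&\le C\delta(m'-m)/f^2,\label{eq:B}\\
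\E\,\lose(x,y)&\le2/n^2.\label{eq:C}
\end{align}
A repetition among the first $2n$ draws has probability at most $Cf^{-4}$. This is absorbed by each right-hand side, so we argue conditionally on distinct draws. Then~\eqref{eq:A} follows from~\eqref{eq:basic}.

For~\eqref{eq:B}, a union bound reduces the claim to $m'=m+1$. The $m+1$ events $\{h_k(S_{m+1})=X_i,\ h_k(S_m)\neq X_i\}$ are disjoint, and each implies that the hash changes. Their total probability is at most $\frac1{m+1}+\frac\delta f$. The last event has probability $\E L_{X_{m+1}}(S_{m+1})\ge\frac1{m+1}-\frac\delta f$, because $h_k(S_m)\ne X_{m+1}$ always. By symmetry, each of the others has probability at most $2\delta/f^2$.

For~\eqref{eq:C}, the $n+1$ events $\{h_k(S_{n+1})=X_i,\ h_k(S_{n+2})\ne X_i\}$ are disjoint and equally likely, and each implies a change. Each therefore has probability at most $\frac1n(\frac1n+\frac\delta f)\le1.5/n^2$.

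We now fix the seed. We need~\eqref{eq:A} for $m\in\{n+1,n+2,n+f,n+f+1\}$. We need~\eqref{eq:B} for the pair $(n+1,n+2)$, and for the pairs $(n+1,n+j+1)$ and $(j+1,n+j+1)$ with $j\in\{f-1,f\}$. With~\eqref{eq:C} and the two costs, these are twelve bounds on expectations of non-negative quantities. By Markov's inequality, some seed satisfies all of them with an extra factor of $20$.

(a) By~\eqref{eq:A} and Jensen's inequality, $\E(\lambda(x)-\frac1{n+1})^2\le C\delta^2/f^2$. So $\lambda(x)<1/(2n)$ on a set of measure at most $C\delta^2\le0.01$. Since $\E\beta(x)\le40/n^2$, the condition on $\beta$ also fails on measure at most $0.01$.

(b) Averaging~\eqref{eq:compete} gives $\E\mu(P_\kappa)^2\le80/n^2+1/D$.

(c) Given $x$, the quantity $L_x(U+x+y)$ is a symmetric function of $n+1$ independent draws. Its centered projections on the individual draws are orthogonal, and the projection on $y$ is $G(x,y)-\bar G(x)$. Hence $(n+1)\E(G-\bar G)^2\le C\delta^2/f^2$ by~\eqref{eq:A}. The bound on $\gain$ is~\eqref{eq:B} for the pair $(n+1,n+2)$.

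(d) By~\eqref{eq:A}, the event $h_k((U\cup T)+y)=y$ has probability at least $\frac1{n+j+1}-C\delta/f$. By~\eqref{eq:B}, outside an event of probability $C\delta/f$ it implies both $y\in P_\kappa$ and $h_k(T+y)=y$. Also $P[y\in P_\kappa]\le\frac1{n+1}+C\delta/f$. Subtracting gives the bound $f/n^2+C\delta/f$, which is at most $2\cdot10^{-6}/n$ when $c_0$ is small.
\end{proof}

We fix this seed from now on. The next lemma says that the hits cannot be covered cheaply by narrow rectangles.

\begin{lemma}\label{lem:rect}
For $i$ in a finite index set, let $Q_i$ be a set of trials, let $R_i\subseteq[D]$, and let $b_i\ge1$. Put
\[
\tau=\sum_ib_i\,\nu(Q_i),\qquad V=\sum_i\frac{\mu(R_i)^2}{b_i}.
\]
Suppose that the hits $(\kappa,y)\in\bigcup_iQ_i\times R_i$ with $y$ regular have $(\nu\times\mu)$-measure at least $\eta/f>0$. Then
\[
\frac{\eta^2}{\tau}\le C\big(V+\delta\sqrt{fV}+\delta\big).
\]
\end{lemma}

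\begin{proof}
For regular $x,y$, let $\Phi(x,y)=\max_i\ind\{x,y\in R_i\}/b_i$. Set $\Phi=0$ otherwise. Then $\Phi$ is symmetric, $0\le\Phi\le1$, and $\E\Phi^2\le\E\Phi\le V$. We estimate
\[
I=\E\big[\Phi(x,y)\,\ind\{x,y\in P_\kappa\}\big]
\]
in two ways.

Assign each covered hit with regular $y$ to one rectangle that contains it. Let $H_i(\kappa)$ be the set of $y$ such that $(\kappa,y)$ is assigned to $i$, and let $e_i=\E\mu(H_i(\kappa))$. For each $\kappa$, the sets $H_i(\kappa)\subseteq P_\kappa\cap R_i$ are disjoint, and $H_i(\kappa)$ is empty unless $\kappa\in Q_i$. Omitting indices with $\nu(Q_i)=0$ and applying Cauchy--Schwarz twice,
\[
I\ge\sum_i\frac{\E\mu(H_i(\kappa))^2}{b_i}\ge\sum_i\frac{e_i^2}{b_i\nu(Q_i)}
\ge\frac{(\sum_ie_i)^2}{\tau}\ge\frac{\eta^2}{f^2\tau}.
\]
On the other hand, \eqref{eq:compete}, \eqref{eq:split} and Lemma~\ref{lem:seed}(c) give
\[
I\le\frac1D+2\,\E[\Phi\cdot\lose]
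\le\frac1D+\frac{8000V}{n^2}+\frac{C\delta\sqrt V}{f^{3/2}}+\frac{C\delta}{f^2}.
\]
Multiply by $f^2$ and use $f^2/D\le\delta$.
\end{proof}

It remains to relate $V$ to the memory. A register of small size should be sensitive to few insertions. We prove this by a subsampling argument of the kind used for stable sample compression~\citep{BHMZ20}.

\begin{lemma}\label{lem:reg}
Let $r$ be a mergeable register with size $\ell$, and let $R(T)=\{y:r(T+y)\ne r(T)\}$. For a uniformly random $f$-element set $T$,
\[
\E\,\frac{(f\mu(R(T)))^2}{1+\ell(T)}\le256\,\E\,\ell(T).
\]
\end{lemma}

\begin{proof}
We use repeatedly that $r(A)=r(A')$ implies $r(A\cup B)=r(A'\cup B)$. Write $\alpha=\mu(R(T))$, $z=f\alpha$, $\ell=\ell(T)$ and $R_0=R(\emptyset)$. Then $R(T)\subseteq R_0$. If $\ell=0$ and $y\in T$, then $r(\{y\})=r(T+y)=r(T)=r(\emptyset)$. So $\ell\ge1$ whenever $T$ meets $R_0$, and
\[
\E\ell\ge1-e^{-f\mu(R_0)}\ge\tfrac12\min\{1,f\mu(R_0)\}.
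\]
If $f\mu(R_0)\le1$, then $z^2\le f\mu(R_0)\le2\E\ell$ and we are done. We may therefore assume $\E\ell\ge1/2$.

Form $T'$ by keeping each element of $T$ independently with probability $1/2$, and let
\[
Y=\ind\{r(T')=r(T)\}\exp\big(\mu(R(T'))\,|T\setminus T'|\big).
\]
If $r(T')=r(T)$, then $R(T')=R(T)$, and $T\setminus T'$ avoids this set. Given $T'$, the set $T\setminus T'$ is uniform among the subsets of $[D]\setminus T'$ of its size. It avoids $R(T')\subseteq[D]\setminus T'$ with probability at most $\exp(-\mu(R(T'))|T\setminus T'|)$. Hence $\E Y\le1$.

Given $T$, choose $T_0\subseteq T$ of size $\ell$ with $r(T_0)=r(T)$. Every $T'$ between $T_0$ and $T$ has $r(T')=r(T)$, so
\[
\E[Y\mid T]\ge2^{-\ell}\Big(\frac{1+e^{\alpha}}2\Big)^{f-\ell}\ge2^{-\ell}e^{\alpha(f-\ell)/2}\ge4^{-\ell}e^{z/2}.
\]
If $z\le8(1+\ell)$, then $z^2/(1+\ell)\le64(1+\ell)$. Otherwise $z^2\le32e^{z/4}\le32\cdot4^{-\ell}e^{z/2}$. The expectation in the lemma is therefore at most $96+64\E\ell\le256\E\ell$.
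\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $f\ge C$, $D\ge f^6$, $s\ge f$, $t\ge1$ and $st\le cf^2$. If a scheme is $N$-accurate at scale $f$ and has a register implementation with memory $s$ and time $t$ at scale $f$, then
\[
N\le Cst^2.
\]
\end{theorem}

\begin{remark}
Restrictions on both $st$ and $D$ are necessary. Scanning the whole set gives independent MinHashes with $s=f$ and $t=f+1$. If $D=O(f)$, they can be obtained in constant time by testing random locations until one lies in the set.
\end{remark}

\begin{proof}
If $\delta>c_0$, then $N\le Cf\le Cst^2$. Otherwise, take the seed of Lemma~\ref{lem:seed}. For an $f$-element set $T$, let $Q_i$ be the set of trials whose procedure for $h_k(T)$ reads $r_i$, and let
\[
R_i=\{y:r_i(T+y)\ne r_i(T)\},\qquad b_i=1+\ell_i(T).
\]
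Then $\tau$ is the average cost of a hash of $T$. Over a uniform $T$ we have $\E\tau\le20t$, and $\E V\le Cs/f^2$ by Lemma~\ref{lem:reg}. Conditioning on distinct draws at most doubles the bound in Lemma~\ref{lem:seed}(d). By Markov's inequality, we can fix $T$ such that $\tau\le Ct$, $V\le Cs/f^2$, and the hits with $h_k(T+y)\ne y$ have measure at most $0.01/n$.

By Lemma~\ref{lem:seed}(a), the hits with regular $y$ have measure at least $0.49/n$. Discard those with $h_k(T+y)\ne y$ and those with $y\in T$. The latter have measure at most $f/D$, so measure at least $0.4/n$ remains. For each remaining hit, $h_k(T+y)=y\ne h_k(T)$. Some register read for $h_k(T)$ must therefore change when $y$ is inserted, which means that $(\kappa,y)\in Q_i\times R_i$ for some $i$.

Lemma~\ref{lem:rect} now applies with constant $\eta$. Using $s\ge f$, it gives
\[
\frac1t\le C\left(\frac s{f^2}+\delta\sqrt{\frac sf}\right).
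\]
For small $c$, the first term on the right contributes at most $1/(2t)$. Thus $\min\{N,f^3\}=f/\delta^2\le Cst^2$. Finally, $st^2\le(st)^2/f\le c^2f^3$. After decreasing $c$, we have $Cst^2<f^3$, so the minimum equals $N$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the best achievable $N$ is $\Theta(st^2)$ throughout this range, once $t\ge46$.

They also settle the corresponding question for consistent hashing. Accuracy entered the lower bound only through~\eqref{eq:basic}, averaged over $x\in S$, for sizes between $f$ and $2n$. These inequalities hold for any stateless assignment with RMS relative imbalance at most $\delta$ in which removing a random server moves an expected fraction of at most $(1+\delta)/|S|$ of the keys. So in the range of Theorem~\ref{thm:lower}, every such assignment with memory $vf$ and time $t$ has $\delta=\Omega(1/(t\sqrt v))$. By Lemma~\ref{lem:balance}, T-OPH attains this order, and it moves only the keys of the removed server.

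\section{Arbitrary Implementations}

One might hope to escape the saturation by giving up mergeable registers. We therefore consider the cell-probe model. For each seed, an $f$-element set is encoded arbitrarily in $s\le2^w$ cells of $w$ bits. The procedure for $h_k$ knows the seed and $k$, and probes cells adaptively. For each set, the expected number of probes, over the seed and a uniform $k$, is at most $t$.

The proof combines Lemma~\ref{lem:rect} with the cell-sampling method of \citet{PTW10} and \citet{Larsen12}.

\begin{theorem}\label{thm:cell}
There is an absolute constant $C$ such that the following holds. Let $f\ge C$, $D\ge f^6$, $s\ge f$ and $t\ge1$. If a scheme is $N$-accurate at scale $f$ and has a cell-probe implementation with parameters $s,w,t$, then
\[
\min\{N,f^3\}\le f\,(sw/f)^{Ct}.
\]
\end{theorem}

\begin{proof}
Put $\gamma=sw/f\ge2$. We must show that $\delta\ge\gamma^{-Ct}$, so we may assume $\delta\le c_0$ and take the seed of Lemma~\ref{lem:seed}. Set
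\[
t_1=\lceil10^9t\rceil,\qquad p=\frac1{20000\,\gamma},\qquad
\theta=\frac{200\,t_1w}f,\qquad \rho=\frac{p^{t_1}}{1600\,t_1}.
\]
For regular $y$, let $\nu_y$ be $\nu$ conditioned on $y\in P_\kappa$. The conditioning event has probability at least $1/(2n)$.

\medskip\noindent\textbf{Usable elements.}
Let $T=\{X_1,\dots,X_f\}$ consist of independent uniform draws. Let $\mathcal G$ be the set of trials for which $h_k(T)$ is computed with at most $t_1$ probes and $h_k(T)\notin P_\kappa$. If the draws are not distinct, put $\mathcal G=\emptyset$. Call $y$ \emph{usable} if it is regular and $\nu_y(\mathcal G)\ge1/2$.

By Lemma~\ref{lem:seed}(b) and Cauchy--Schwarz, the hits whose query takes more than $t_1$ probes have expected measure at most $(9/n)\sqrt{20t/t_1}$. If $h_k(T)\in P_\kappa$, then $T$ meets $P_\kappa$. Such hits have expected measure at most $f\,\E\mu(P_\kappa)^2\le81f/n^2$. Hence
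\[
\E\big[\ind\{y\text{ regular}\}(1-\nu_y(\mathcal G))\big]\le \frac{f^2}D+18\sqrt{\frac{20t}{t_1}}+\frac{162f}n\le0.01 .
\]
By Markov's inequality and Lemma~\ref{lem:seed}(a), the usable elements have expected measure at least $0.96$.

Let $Q_i$ be the set of trials in $\mathcal G$ that probe cell $i$. Call the cell \emph{heavy} if $\nu(Q_i)\ge\theta$ and \emph{light} otherwise. There are at most $t_1/\theta=f/(200w)$ heavy cells. Call a usable $y$ \emph{concentrated} if $\nu_y(Q_i)\ge\rho$ for some light cell $i$, and \emph{scattered} otherwise.

\medskip\noindent\textbf{Few elements are scattered.}
Form a list containing all heavy cells, and each light cell independently with probability $p$. Record the address, content and type of each listed cell. Let $d_k$ be the number of light cells probed for $k$. For regular $y$, define
\[
\Psi(y)=\E_{\kappa\sim\nu_y}\big[p^{-d_k}\,\ind\{\kappa\in\mathcal G,\text{ all cells probed for $k$ are listed}\}\big],
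\]
and let $W$ be the set of regular $y$ with $\Psi(y)\ge1/4$. If the draws are not distinct, $W$ is empty. Otherwise the list determines $W$, since one can simulate every query on the listed cells and test its output against $P_\kappa$.

Given $T$, the mean of $\Psi(y)$ is $\nu_y(\mathcal G)$. The terms for two trials are independent unless their queries share a light cell, in which case their covariance is at most $p^{-t_1}$. For scattered $y$ this gives $Var[\Psi(y)]\le t_1\rho p^{-t_1}=1/1600$. By Chebyshev's inequality, each scattered $y$ lies in $W$ with probability at least $0.99$.

In contrast, $W$ contains few elements of $T$. If $\kappa\in\mathcal G$ and $X_1\in P_\kappa$, then $h_k(T)\ne X_1$. Markov's inequality and Lemma~\ref{lem:seed}(d), with $j=f-1$, give
\[
P[X_1\in W]\le4\cdot2n\cdot2\cdot10^{-6}/n=16\cdot10^{-6}.
\]
So with probability at least $0.999$, at most $f/8$ of the draws lie in $W$.

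With probability at least $0.99$, the list has at most $100ps+f/(200w)=f/(100w)$ entries. Each entry takes at most $3w$ bits, so such lists produce at most $2^{0.03f+1}$ different sets $W$. By Hoeffding's inequality, a fixed set of measure at least $1/4$ receives at most $f/8$ draws with probability at most $e^{-f/32}$. For large $f$, a union bound gives
\[
P[\mu(W)\ge1/4]\le0.011+2^{0.03f+1}e^{-f/32}\le0.02 .
\]
Thus $\E\mu(W)\le0.27$, and the scattered elements have expected measure at most $0.28$.

\medskip\noindent\textbf{Concentrated elements give rectangles.}
We can now fix $T$ for which the concentrated elements have measure at least $1/2$. Assign each of them to one light cell $i$ with $\nu_y(Q_i)\ge\rho$. Cut the class of each cell into as few pieces of at most $\lceil D/f\rceil$ elements as possible. This produces at most $s+f\le2s$ pieces. Pair each piece with the set $Q_i$ of its cell, with weight one.

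These rectangles cover hits with regular $y$ of measure at least $\rho/(4n)$. They satisfy $\tau\le2s\theta=400t_1\gamma$ and $V\le2/f$. Since $\delta\ge1/f$, Lemma~\ref{lem:rect} gives
\[
\delta\ge\frac{c\rho^2}{t_1\gamma}\ge\gamma^{-Ct}.\qedhere
\]
\end{proof}

\section{Conclusion}

Densification schemes have mostly been compared with one another. This paper compares them with the best that their cost allows. For sets of size $f$ in a large universe, with memory $s\ge f$ and time $t\le cf^2/s$ per hash, a scheme built from mergeable registers can match $\Theta(st^2)$ independent MinHashes and no more. T-OPH attains this order. No choice of bins, within-bin permutations or densification rule improves on it by more than a constant factor, even at the cost of bias.

For unrestricted data structures, we have shown that the time must grow at least logarithmically with $N/f$, up to a factor $\log(sw/f)$ and for $N\le f^3$. T-OPH takes time of order $\sqrt{N/s}$. We have not closed this gap, and we do not know whether a non-mergeable encoding can beat the $st^2$ law by a polynomial factor.

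\begin{thebibliography}{99}\small

\bibitem[Appleton and O'Reilly(2015)]{AO15}
B.~Appleton and M.~O'Reilly. Multi-probe consistent hashing. arXiv:1505.00062, 2015.

\bibitem[Bousquet et~al.(2020)]{BHMZ20}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[Broder(1997)]{Broder97}
A.~Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.

\bibitem[Broder et~al.(1998)]{BCFM98}
A.~Broder, M.~Charikar, A.~Frieze, and M.~Mitzenmacher. Min-wise independent permutations. In \emph{STOC}, 1998.

\bibitem[Dahlgaard et~al.(2017)]{DKT17}
S.~Dahlgaard, M.~B.~T. Knudsen, and M.~Thorup. Fast similarity sketching. In \emph{FOCS}, 2017.

\bibitem[Ertl(2017)]{Ertl17}
O.~Ertl. SuperMinHash: A new minwise hashing algorithm for Jaccard similarity estimation. arXiv:1706.05698, 2017.

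\bibitem[Guan(2025)]{Guan25}
Y.~Guan. Local rendezvous hashing: Bounded loads and minimal churn via cache-local candidates. arXiv:2512.23434, 2025.

\bibitem[Kang et~al.(2026)]{KHW26}
K.~Kang, A.~Hood, and B.~H.~W. Wong. Understanding circulant permutation to extend the CMinHash estimator. arXiv:2610.18551, 2026.

\bibitem[Karger et~al.(1997)]{Karger97}
D.~Karger, E.~Lehman, T.~Leighton, R.~Panigrahy, M.~Levine, and D.~Lewin. Consistent hashing and random trees. In \emph{STOC}, 1997.

\bibitem[Larsen(2012)]{Larsen12}
K.~G. Larsen. Higher cell probe lower bounds for evaluating polynomials. In \emph{FOCS}, 2012.

\bibitem[Li et~al.(2012)]{LOZ12}
P.~Li, A.~Owen, and C.-H. Zhang. One permutation hashing. In \emph{NIPS}, 2012.

\bibitem[Li et~al.(2019)]{LLZ19}
P.~Li, X.~Li, and C.-H. Zhang. Re-randomized densification for one permutation hashing and bin-wise consistent weighted sampling. In \emph{NeurIPS}, 2019.

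\bibitem[Li and Li(2021a)]{CMH}
X.~Li and P.~Li. C-MinHash: Rigorously reducing $K$ permutations to two. arXiv:2109.03337, 2021.

\bibitem[Li and Li(2021b)]{COPH}
X.~Li and P.~Li. C-OPH: Improving the accuracy of one permutation hashing (OPH) with circulant permutations. arXiv:2111.09544, 2021.

\bibitem[Mai et~al.(2019)]{Mai19}
T.~Mai, A.~Rao, M.~Kapilevich, R.~Rossi, Y.~Abbasi-Yadkori, and R.~Sinha. On densification for minwise hashing. In \emph{UAI}, 2019.

\bibitem[Mendelson et~al.(2018)]{Anchor}
G.~Mendelson, S.~Vargaftik, K.~Barabash, D.~Lorenz, I.~Keslassy, and A.~Orda. AnchorHash: A scalable consistent hash. arXiv:1812.09674, 2018.

\bibitem[Panigrahy et~al.(2010)]{PTW10}
R.~Panigrahy, K.~Talwar, and U.~Wieder. Lower bounds on near neighbor search via metric expansion. In \emph{FOCS}, 2010.

\bibitem[Shrivastava(2017)]{Shr17}
A.~Shrivastava. Optimal densification for fast and accurate minwise hashing. In \emph{ICML}, 2017.

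\bibitem[Shrivastava and Li(2014)]{SL14}
A.~Shrivastava and P.~Li. Densifying one permutation hashing via rotation for fast near neighbor search. In \emph{ICML}, 2014.

\bibitem[Thaler and Ravishankar(1998)]{TR98}
D.~Thaler and C.~Ravishankar. Using name-based mappings to increase hit rates. \emph{IEEE/ACM Transactions on Networking}, 6(1), 1998.

\end{thebibliography}

\end{document}
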